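\documentclass[abstract=true,10pt]{scrartcl}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[theorem]{Example}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\At}{\mathrm{At}}

\title{On the sets where a multivariate copula can fail to be differentiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial derivatives of a copula may fail to exist on a dense set, even if the copula is Archimedean. We determine on which sets such a failure is possible, in every dimension $d\geq2$ and for every order $1\leq k\leq d-1$. Mixed derivatives are understood as limits of mixed difference quotients over cubes, so that those of order one are the usual partial derivatives. For a Borel set $E\subseteq(0,1)^d$ we prove that three properties are equivalent: there is a copula which, at each point of $E$, lacks some mixed derivative of order at most $k$; the set $E$ is covered by countably many null cylinders and Borel graphs over $k$ coordinates; no copula with continuous mixed derivatives up to order $k$ puts mass on $E$. \\
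This yields a converse of Rademacher's theorem for copulas. All copulas have their mixed derivatives up to order $k$ almost everywhere with respect to a finite measure $\nu$ on $(0,1)^d$ if, and only if $\nu$ is absolutely continuous with respect to one copula for which these derivatives are continuous. Such measures can be singular, and they include the mass distribution of a topologically typical Archimedean copula. \\
We also show that, for almost every $x$, the derivative $\partial_1C(x,y)$ of a bivariate copula fails to exist exactly at the atoms $y\in(0,1)$ of its Markov kernel. This proves a conjecture of Dietrich and Trutschnig.
\end{abstract}

\section{Introduction}
Partial derivatives are the usual means of passing from a copula $C$ to its conditional distributions. Copulas are Lipschitz continuous, hence differentiable outside a Lebesgue null set. This says little about the underlying random vector, because the measure $\mu_C$ of the copula may be concentrated on that null set.

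Dietrich and Trutschnig showed that the exceptional set can be substantial. In \cite{DTbiv} they constructed bivariate copulas for which, for almost every $x$, the derivative $\partial_1C(x,y)$ is missing on a dense set of $y$. They proved that this requires atoms of the Markov kernel. They also conjectured that every mutually completely dependent copula has, for almost every $x$, at least one such $y$. In \cite{DTarch} they found the same phenomenon for derivatives of order $d-1$ of $d$-dimensional Archimedean copulas. Within that class they showed that non-differentiability over a set of positive measure is equivalent to the presence of a discrete component, and that a topologically typical element has no such component. These non-existence results rest on explicit formulas, and the exceptional sets are countable unions of line segments or of level surfaces. Two questions remain. On which sets can a copula be non-differentiable at all? With respect to which measures is every copula differentiable almost everywhere?

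We answer both questions for all $d\geq2$ and $1\leq k\leq d-1$. Call a copula $k$-differentiable at a point if, for each group of at most $k$ variables, its mixed difference quotients over cubes shrinking to the point converge. Call it $k$-smooth if its mixed partial derivatives in at most $k$ distinct variables exist and are continuous on $[0,1]^d$. Our main result, Theorem \ref{thm:main}, states that the following properties of a Borel set $E\subseteq(0,1)^d$ are equivalent:
\begin{itemize}
\item some copula is $k$-differentiable at no point of $E$;
\item $E$ is covered by countably many sets $\{\bx_S\in N\}$ and $\{x_j=h(\bx_S)\}$, where $S$ is a set of $k$ coordinates, $j\notin S$, $N$ is a null set and $h$ is a Borel function;
\item $\mu_D(E)=0$ for every $k$-smooth copula $D$.
\end{itemize}
The theorem characterizes the Borel \emph{subsets} of sets of non-differentiability; we do not describe which sets occur as the entire exceptional set. Theorem \ref{thm:measures} answers the second question: all copulas are $k$-differentiable $\nu$-almost everywhere if, and only if $\nu\ll\mu_D$ for some $k$-smooth copula $D$. For $k=1$ both theorems also hold for total differentiability.

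Two steps of the proof are of independent interest. Theorem \ref{thm:atoms} computes the upper and lower derivatives at the atoms of an arbitrary kernel. It settles the conjecture from \cite{DTbiv}, and it extends the equivalence from \cite{DTarch}, for classical iterated derivatives, to every copula whose first $d-1$ coordinates have a density. Theorem \ref{thm:lusin} identifies the closure of the $k$-smooth copulas in total variation.

Our results have classical counterparts for other classes of functions. On the line, every null set lies in the set of non-differentiability of a Lipschitz function (Zahorski \cite{Zah}, see also \cite{FP}). For convex functions, Zaj\'{\i}\v{c}ek \cite{Zaj} obtained a description by countably many hypersurfaces. For real Lipschitz functions of several variables, Preiss \cite{Preiss} found null sets containing a point of differentiability of each of them, and Dymond and Maleva \cite{DM} point to the lack of a geometric criterion for this property. For copulas, Theorem \ref{thm:main} is such a criterion. Finally, by the work of Alberti and Marchese \cite{AM} and of De Philippis and Rindler \cite{DPR}, all Lipschitz functions are differentiable $\nu$-almost everywhere only if $\nu$ is absolutely continuous. For copulas, many singular measures have this property.

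The paper proceeds as follows. Section \ref{sec:not} fixes notation and lists the results we quote. Section \ref{sec:atoms} relates derivatives to atoms of kernels. Section \ref{sec:constr} constructs a copula which is non-differentiable on prescribed cylinders and graphs. Section \ref{sec:smooth} studies the mass distributions of smooth copulas. Section \ref{sec:main} combines these results and returns to the Archimedean class. An auxiliary lemma on null sets is proved in the Appendix.

\section{Notation and Preliminaries}\label{sec:not}
\subsection{General notation and definitions}
We fix $d\geq2$ and $k\in\{1,\dots,d-1\}$. We write $\I=[0,1]$, $\mathcal{C}^d$ for the family of $d$-dimensional copulas, and $\mu_C$ for the measure with distribution function $C\in\mathcal{C}^d$ (see \cite{DS}). Lebesgue measure in any dimension is denoted by $\lambda$, and the words `null' and `almost every' refer to it unless another measure is named. All other measures are finite Borel measures, and they are positive unless called signed. Cubes are open and parallel to the axes.

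For a non-empty proper subset $S$ of $\{1,\dots,d\}$ we split $\bx\in\I^d$ as $\bx=(\bu,\bz)$, with $\bu=\bx_S\in\I^S$ and $\bz=\bx_{S^c}$. We set $[\bo,\bz]=\prod_j[0,z_j]$, $[\bo,\bz)=\prod_j[0,z_j)$ and $p(\bz)=\prod_jz_j$. The $S$-marginal of a measure is its image under $\bx\mapsto\bx_S$. A $k$-marginal is an $S$-marginal with $|S|=k$.

Let $\mu$ be a measure on $\I^d$, and let $N\subseteq\I^S$ be a null set carrying the singular part of its $S$-marginal. By disintegration, the restriction of $\mu$ to $\{\bx_S\notin N\}$ has the form $\kappa^\mu_S(\bu,\mathrm{d}\bz)\dd\bu$. Here $\kappa^\mu_S$ is a kernel of finite measures, unique for almost every $\bu$. For $j\notin S$ we denote the $j$-th marginal of $\kappa^\mu_S(\bu,\cdot)$ by $\kappa^\mu_{S,j}(\bu,\cdot)$, and we define the Borel set
$$
\At_S(\mu):=\big\{\bx\in\I^d:\ \kappa^\mu_{S,j}(\bx_S,\{x_j\})>0\text{ for some }j\notin S\big\}.
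$$
Suppose that the marginal copula $C^{1:d-1}$ of the first $d-1$ coordinates of $C$ has a density $c$. For $S=\{1,\dots,d-1\}$ we then have $\kappa^{\mu_C}_S(\bu,\cdot)=c(\bu)K_C(\bu,\cdot)$, where $K_C$ is the Markov kernel of $C$. As in \cite{DTarch}, the \emph{discrete component} $\mu_C^{dis}$ is the restriction of $\mu_C$ to $\{(\bu,y):K_C(\bu,\{y\})>0\}$.

We use the following known results.
\begin{enumerate}
\item[(F1)] A Borel subset of a product of two Polish spaces whose vertical sections are countable is a countable union of graphs of Borel maps with Borel domains (Lusin and Novikov, see \cite[Theorem 18.10]{Kec}).
\item[(F2)] Projections of Borel subsets of Euclidean spaces are Lebesgue measurable \cite[Theorem 21.10]{Kec}.
\item[(F3)] Given countably many Borel maps from a Borel subset $X$ of a Polish space into Polish spaces, there is a Polish topology on $X$ with the same Borel sets in which all these maps are continuous \cite[Theorems 13.1 and 13.11]{Kec}.
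\item[(F4)] Let $X\neq\emptyset$ be a Polish space without isolated points and let $\mathcal{R}\subseteq X^2$ be co-meager. Then there is a Cantor set $Y\subseteq X$ such that all pairs of distinct points of $Y$ belong to $\mathcal{R}$ (Mycielski, see \cite[Theorem 19.1]{Kec}).
\item[(F5)] Let $B$ be a Borel subset of a product of $n\geq2$ Polish probability spaces $(X_i,m_i)$. Either $B\subseteq\bigcup_i\{x_i\in N_i\}$ with $m_i(N_i)=0$ for all $i$, or some probability measure with marginals $m_1,\dots,m_n$ gives $B$ positive mass (Kellerer \cite{Kel}, in the form of \cite[Proposition 2.1]{BGMS}).
\end{enumerate}

\subsection{Mixed derivatives, thin sets and diffuse measures}
Let $\tau$ be a signed measure on $\I^d$ and $\bx=(\bu,\bz)\in(0,1)^d$. For a cube $Q\subseteq\I^S$ put
\begin{equation}\label{eq:quot}
q_Q(\tau,\bz):=\frac{\tau(Q\times[\bo,\bz])}{\lambda(Q)}.
\end{equation}
Let $\underline{D}_S\tau(\bx)$ and $\overline{D}_S\tau(\bx)$ be the lower and upper limits of \eqref{eq:quot} over cubes $Q\ni\bu$ whose diameter tends to $0$. If they agree and are finite, their value is the \emph{mixed derivative} $D_S\tau(\bx)$. Cubes with rational vertices give the same limits, so $\underline{D}_S\tau$ and $\overline{D}_S\tau$ are Borel functions. We call $\tau$ \emph{$k$-differentiable at $\bx$} if $D_S\tau(\bx)$ exists whenever $1\leq|S|\leq k$. Notions defined for measures apply to a copula $C$ through $\mu_C$.

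For $\tau=\mu_C$ the numerator in \eqref{eq:quot} is the mixed difference of $C$ over $Q$. A continuous function $g$ is differentiable at $u$ if, and only if $(g(b)-g(a))/(b-a)$ converges as $a\uparrow u$ and $b\downarrow u$. Hence $D_{\{i\}}\mu_C$ is the classical derivative $\partial_iC$, with the same domain. For higher orders we use \eqref{eq:quot} because iterated derivatives need not have small exceptional sets: in \cite[Example 3.2]{DTbiv} the derivative $\partial_2\partial_1C$ is undefined almost everywhere. Iterated derivatives are treated separately in Theorem \ref{thm:iterated}.

A \emph{null cylinder} over $S$ is a set $\{\bx\in\I^d:\bx_S\in N\}$, where $N$ is a Borel null set. A \emph{graph} over $S$ is a set $\{\bx\in\I^d:x_j=h(\bx_S)\}$, where $j\notin S$ and $h\colon\I^S\to\I$ is Borel. A set is \emph{$k$-thin} if it is covered by countably many null cylinders and graphs over sets of $k$ coordinates. Null cylinders and graphs over fewer than $k$ coordinates are null cylinders over $k$ coordinates, so they are $k$-thin too.

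A measure on $\I^d$ is \emph{$k$-diffuse} if it vanishes on all $k$-thin Borel sets. A measure $\sigma$ is \emph{$k$-smooth} if for every $S$ with $|S|=k$ there is a continuous function $G_S$ on $\I^d$ such that
\begin{equation}\label{eq:smooth}
\sigma([\bo,\bu]\times[\bo,\bz])=\int_{[\bo,\bu]}G_S(\bv,\bz)\dd\bv,\qquad(\bu,\bz)\in\I^d.
\end{equation}
For a copula this says that the mixed partial derivatives in at most $k$ distinct variables exist and are continuous on $\I^d$. In particular, the $1$-smooth copulas are the continuously differentiable ones.

\begin{Lemma}\label{lem:basic}
Let $\mu$ be a measure on $\I^d$.
\begin{itemize}
\item[(i)] For $1\leq|S|\leq k$ the set $\At_S(\mu)$ is $k$-thin.
\item[(ii)] $\mu$ is $k$-diffuse if, and only if its $k$-marginals are absolutely continuous and, whenever $|S|=k$ and $j\notin S$, the measure $\kappa^\mu_{S,j}(\bu,\cdot)$ has no atoms for almost every $\bu$.
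\item[(iii)] If $\mu$ is $k$-smooth, then it is $k$-diffuse.
\end{itemize}
\end{Lemma}
\begin{proof}
A measure has only countably many atoms, so (i) follows from (F1). Assertion (ii) follows from (i) and disintegration. If $\mu$ is $k$-smooth, its $k$-marginals are absolutely continuous by \eqref{eq:smooth}. Moreover, for almost every $\bu$ the distribution function of $\kappa^\mu_S(\bu,\cdot)$ is $G_S(\bu,\cdot)$. This function is continuous and vanishes when some $z_j=0$, so (ii) applies.
\end{proof}

\section{Derivatives and discrete components of arbitrary copulas}\label{sec:atoms}
We begin with the squeezing argument used for bivariate copulas in \cite[Theorem 3.5]{DTbiv}.

\begin{Lemma}\label{lem:squeeze}
Let $\mu$ be a measure on $\I^d$ and $1\leq|S|\leq d-1$. For almost every $\bu\in(0,1)^S$ and all $\bz\in(0,1)^{S^c}$,
$$
\kappa^\mu_S(\bu,[\bo,\bz))\leq\underline{D}_S\mu(\bu,\bz)\leq\overline{D}_S\mu(\bu,\bz)\leq\kappa^\mu_S(\bu,[\bo,\bz]).
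$$
\end{Lemma}
\begin{proof}
The absolutely continuous part of the measure $A\mapsto\mu(A\times[\bo,\bz])$ has density $\kappa^\mu_S(\cdot,[\bo,\bz])$. By Lebesgue's differentiation theorem there is therefore a null set of $\bu$ outside which
\begin{equation}\label{eq:rational}
D_S\mu(\bu,\bz)=\kappa^\mu_S(\bu,[\bo,\bz])\quad\text{for all rational }\bz.
\end{equation}
The quotient \eqref{eq:quot} is non-decreasing in $\bz$, so it remains to approximate $\bz$ by rational points from below and from above.
\end{proof}

\begin{Cor}\label{cor:thin}
Every measure on $\I^d$ is $k$-differentiable outside a $k$-thin set. Every copula is totally differentiable outside a $1$-thin set.
\end{Cor}
\begin{proof}
Outside $\At_S(\mu)$ the two bounds in Lemma \ref{lem:squeeze} agree. Together with Lemma \ref{lem:basic}(i) this proves the first assertion.

For the second, let $\bx\in(0,1)^d$ be such that, for each $i$, we have $\bx\notin\At_{\{i\}}(\mu_C)$ and \eqref{eq:rational} holds for $S=\{i\}$ at $x_i$. Write $C(\bx+\mathbf{h})-C(\bx)$ as a sum of $d$ increments, changing one coordinate at a time. Fix rational points $\bz^-$ and $\bz^+$ lying strictly below and strictly above $\bx_{\{i\}^c}$ in every coordinate. For small $\mathbf{h}$ the $i$-th increment lies between the two numbers
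$$
C(x_i+h_i,\bz^\pm)-C(x_i,\bz^\pm)=h_i\,\kappa^{\mu_C}_{\{i\}}(x_i,[\bo,\bz^\pm])+o(h_i).
$$
Both coefficients tend to $\partial_iC(\bx)$ as $\bz^\pm\to\bx_{\{i\}^c}$. Hence $C$ is totally differentiable at $\bx$.
\end{proof}

When a single variable remains, the bounds in Lemma \ref{lem:squeeze} are attained. The reason is the following density lemma, which is in the spirit of the theorems of Denjoy and Khintchine on approximate derivatives (see \cite{Saks}). We write $Q_n(\bu)$ for the dyadic cube of side $2^{-n}$ containing $\bu$; it is defined for almost every $\bu$.

\begin{Lemma}\label{lem:rank}
Let $P\subseteq(0,1)^m$ be a Borel set and let $h\colon P\to\R$ be a Borel function whose level sets are null. Then for almost every $\bu\in P$ the sequence
$$
r_n(\bu):=\frac{\lambda(\{\bv\in P\cap Q_n(\bu):h(\bv)\leq h(\bu)\})}{\lambda(Q_n(\bu))}
$$
has lower limit $0$ and upper limit $1$.
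\end{Lemma}
\begin{proof}
Suppose that the lower limit is positive on a set of positive measure. Then for some $\varepsilon\in(0,\frac12)$ and some $n_0$ the set $P':=\{\bu\in P:r_n(\bu)\geq2\varepsilon\text{ for all }n\geq n_0\}$ has positive measure. By the density theorem there is a dyadic cube $Q$ of side $2^{-n}$, $n\geq n_0$, with $\lambda(Q\setminus P')<\varepsilon\lambda(Q)$. The measure of $\{\bv\in P'\cap Q:h(\bv)\leq t\}$ depends continuously on $t$, so for some $t$ it lies strictly between $0$ and $\varepsilon\lambda(Q)$. Any point $\bu$ of this set satisfies $r_n(\bu)<2\varepsilon$, which contradicts $\bu\in P'$. The assertion on the upper limit follows by applying this result to $-h$ and using the density theorem for $P$.
\end{proof}

\begin{theorem}\label{thm:atoms}
Let $\mu$ be a measure on $\I^m\times\I$, let $S=\{1,\dots,m\}$ and $\kappa=\kappa^\mu_S$. For almost every $\bu$ and every $y\in(0,1)$ with $\mu(\I^m\times\{y\})=0$,
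$$
\underline{D}_S\mu(\bu,y)=\kappa(\bu,[0,y)),\qquad\overline{D}_S\mu(\bu,y)=\kappa(\bu,[0,y]).
$$
\end{theorem}
\begin{proof}
By Lemma \ref{lem:squeeze} we only have to consider the points $(\bu,y)\in(0,1)^{m+1}$ with $\kappa(\bu,\{y\})>0$ and $\mu(\I^m\times\{y\})=0$. By (F1) they form a countable union of graphs of Borel maps $h\colon P\to(0,1)$. Fix one such map. Put $a(\bu):=\kappa(\bu,\{h(\bu)\})$ on $P$ and $a:=0$ elsewhere. For every value $y$ of $h$ we have $\int_{\{h=y\}}a\dd\lambda\leq\mu(\I^m\times\{y\})=0$. Hence the level sets of $h$ are null.

Let $\mu_h$ be the measure $a(\bu)\delta_{h(\bu)}(\mathrm{d}y)\dd\bu$. Then $\mu-\mu_h$ is positive, and for $\bu\in P$ its kernel $\kappa(\bu,\cdot)-a(\bu)\delta_{h(\bu)}$ has no atom at $h(\bu)$. Lemma \ref{lem:squeeze} gives
$$
D_S(\mu-\mu_h)(\bu,h(\bu))=\kappa(\bu,[0,h(\bu)))
$$
for almost every $\bu\in P$. At Lebesgue points of $a$ we also have $q_{Q_n(\bu)}(\mu_h,h(\bu))=a(\bu)r_n(\bu)+o(1)$. By Lemma \ref{lem:rank}, both bounds of Lemma \ref{lem:squeeze} are attained at $(\bu,h(\bu))$ for almost every $\bu\in P$.
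\end{proof}

\begin{Cor}\label{cor:conj}
Let $C\in\mathcal{C}^2$. For almost every $x$ and all $y\in(0,1)$, the derivative $\partial_1C(x,y)$ exists if, and only if $K_C(x,\{y\})=0$. In particular, if $C$ is completely dependent, that is, $K_C(x,\cdot)=\delta_{h(x)}$ for a $\lambda$-preserving map $h$, then for almost every $x$ the derivative $\partial_1C(x,h(x))$ does not exist.
\end{Cor}
\begin{proof}
Apply Theorem \ref{thm:atoms} with $m=1$; the second marginal of $\mu_C$ has no atoms.
\end{proof}

The last assertion proves the conjecture stated after \cite[Theorem 3.8]{DTbiv}. That theorem, which goes back to Kim \cite{Kim}, says that a topologically typical bivariate copula is completely dependent. So the failure described in Corollary \ref{cor:conj} is typical in $\mathcal{C}^2$.

The next result removes the Archimedean assumption from \cite[Theorem 5.4]{DTarch}. As usual, $\partial_ig$ can exist at a point only if $g$ is defined on a segment in direction $i$ around that point. By relabeling, the result holds for any order of the $d-1$ differentiations.

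\begin{theorem}\label{thm:iterated}
Let $C\in\mathcal{C}^d$ be such that $C^{1:d-1}$ has a density $c$. Then the iterated derivative $\partial_{d-1}\cdots\partial_1C$ fails to exist at $\mu_C^{dis}$-almost every point and exists at $(\mu_C-\mu_C^{dis})$-almost every point. If $\mu_C^{dis}=0$, then for almost every $\bu\in(0,1)^{d-1}$ it exists at $(\bu,y)$ for all $y\in(0,1)$ and equals $c(\bu)K_C(\bu,[0,y])$.
\end{theorem}
\begin{proof}
Put $n=d-1$ and $\bu_{i:j}=(u_i,\dots,u_j)$. For $0\leq m\leq n$ let $\kappa_m(\bu_{1:m},\cdot)$ be the measure $c(\bu)K_C(\bu,\mathrm{d}y)\dd\bu_{m+1:n}$ on $\I^{n-m}\times\I$. It is finite for almost every $\bu_{1:m}$, and we disregard the other values. Let $Y_m(\bu_{1:m})$ be the set of atoms of its last marginal, and put
$$
F_m(\bu,y):=\kappa_m(\bu_{1:m},[\bo,\bu_{m+1:n}]\times[0,y]).
$$
Then $F_0=C$, $Y_0=\emptyset$, and $F_m$ is continuous in $\bu_{m+1:n}$.

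Let $1\leq m\leq n$. We claim the following for almost every $\bu_{1:m}$, all $\bu_{m+1:n}\in(0,1)^{n-m}$ and all $y\in(0,1)\setminus Y_{m-1}(\bu_{1:m-1})$: the lower and upper derivatives of $F_{m-1}$ in the variable $u_m$, taken over intervals containing $u_m$, are $F_m(\bu,y-)$ and $F_m(\bu,y)$. For fixed $\bu_{1:m-1}$ and rational $\bw=\bu_{m+1:n}$ this is Theorem \ref{thm:atoms} for the bivariate measure $\kappa_{m-1}(\bu_{1:m-1},\mathrm{d}u_m\times[\bo,\bw]\times\mathrm{d}y)$. It extends to all $\bw$, because the two derivatives are non-decreasing in $\bw$ and the asserted values are continuous in $\bw$. The exceptional set of $\bu_{1:m}$ is measurable by (F2), so Fubini's theorem proves the claim.

Fix $\bu$ for which the claim holds for every $m$, and fix $y\in(0,1)$. If $y$ belongs to none of $Y_1(u_1),\dots,Y_l(\bu_{1:l})$, then induction on $l$ shows that $\partial_l\cdots\partial_1C=F_l$ at $(\bu_{1:l},\bw,y)$ for all $\bw$. Let $\Gamma$ be the set of $(\bu,y)$ with $y\in Y_m(\bu_{1:m})$ for some $m$. Outside $\Gamma$ the iterated derivative thus exists and equals $F_n$. On $\Gamma$, let $m$ be the first index with $y\in Y_m(\bu_{1:m})$. Then already $\partial_m\cdots\partial_1C(\bu,y)$ does not exist, provided that
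$$
F_m(\bu,y)-F_m(\bu,y-)=\kappa_m(\bu_{1:m},[\bo,\bu_{m+1:n}]\times\{y\})>0.
$$
This inequality holds at $\mu_C$-almost every such point. It is trivial for $m=n$. For $m<n$, fix $\bu_{1:m}$ and one of the countably many $y\in Y_m(\bu_{1:m})$. The measure $\kappa_m(\bu_{1:m},\cdot\times\{y\})$ has a density, and its distribution function is positive at every Lebesgue point where this density is positive.

Finally, $\Gamma$ has countable sections and contains all $(\bu,y)$ with $c(\bu)K_C(\bu,\{y\})>0$. Hence $\mu_C^{dis}$ is the restriction of $\mu_C$ to $\Gamma$, which proves the first assertion. If $\mu_C^{dis}=0$, then $\mu_C(\Gamma)=0$, so all the sets $Y_m(\bu_{1:m})$ are empty for almost every $\bu$. This proves the second.
\end{proof}

\section{Non-differentiability on a prescribed thin set}\label{sec:constr}
We now prove the converse of Corollary \ref{cor:thin}. Theorem \ref{thm:atoms} suggests placing mass on the given graphs. The difficulty is that oscillations coming from different graphs and cylinders can cancel, whereas we need a failure at \emph{every} point of the set. We rule out cancellation between graphs by a generic choice of weights. On the cylinders we make one oscillation dominate all others, and for this we need bounds which persist up to the boundary of $\I^d$.

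Call a signed measure $\tau$ on $\I^d$ \emph{tame} with constant $c>0$ if
\begin{equation}\label{eq:tame}
|\tau|(Q\times[\bo,\bz])\leq c\,\lambda(Q)\,p(\bz),\qquad|\tau|\big(Q\times(\I^{S^c}\setminus[\bo,\bz])\big)\leq c\,\lambda(Q)\,(1-p(\bz))
\end{equation}
for all $S$ with $1\leq|S|\leq k$, all cubes $Q\subseteq\I^S$ and all $\bz\in(0,1)^{S^c}$. Signed measures with bounded density are tame. So are sums of tame measures with summable constants.

\begin{Lemma}\label{lem:graphs}
Let $E\subseteq(0,1)^d$ be $k$-thin. There are null sets $N^0_S\subseteq(0,1)^S$, $|S|=k$, and a tame measure $\alpha$ with bounded univariate marginal densities, such that $\alpha$ is not $k$-differentiable at any $\bx\in E$ satisfying $\bx_S\notin N^0_S$ for all $S$ with $|S|=k$.
\end{Lemma}
\begin{proof}
We discard countably many null cylinders in the course of the proof, starting with those in the given cover of $E$. Together they define the sets $N_S^0$.

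(i) Consider a graph $\{x_j=h(\bx_S)\}$ of the cover, and put $T=S\cup\{j\}$. Let $\Gamma$ be the part of the graph of $h$ lying in $(0,1)^T$. Let $\vartheta$ be the restriction to $\Gamma$ of the image of $\lambda$ under $\bu\mapsto(\bu,h(\bu))$. For every $R\subset T$ with $|R|=k$, discard a null cylinder over $R$ carrying the singular part of the $R$-marginal of $\vartheta$. The restriction of $\vartheta$ to the remaining set $\Gamma'$ has $k$-marginals with finite Borel densities $f_R$. The set $\Gamma'$ is the union of the sets
$$
\Gamma_l:=\big\{\bx\in\Gamma'\cap[\tfrac1l,1-\tfrac1l]^T:\ f_R(\bx_R)\leq l\text{ for all }R\big\},\qquad l\geq2.
$$
Let $\vartheta_l$ be the restriction of $\vartheta$ to $\Gamma_l$. Its mass and its marginal densities of order at most $k$ are bounded by $l$.

The product $\vartheta_l\otimes\lambda$ with Lebesgue measure on $\I^{T^c}$ is tame. To check this, let $Q$ be a cube in $\I^{S'}$ with $1\leq|S'|\leq k$. The mass of $Q\times[\bo,\bz]$ is zero if $z_i<\frac1l$ for some $i\in T\setminus S'$. Otherwise it is at most $l\lambda(Q)\prod_{i\notin S'\cup T}z_i\leq l^{d+1}\lambda(Q)p(\bz)$. Next, for $i\notin S'$ the set $\{\bx_{S'}\in Q,\ x_i>z_i\}$ has mass at most $l^2\lambda(Q)(1-z_i)$; for $i\in T$ we use here that this mass is zero unless $1-z_i>\frac1l$. Since $1-z_i\leq1-p(\bz)$, summing over $i$ gives the second inequality in \eqref{eq:tame}.

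For each $T$ with $|T|=k+1$, let $\alpha_T$ be a weighted sum of all the measures $\vartheta_l$ arising from graphs with $S\cup\{j\}=T$. We take the weights positive and so small that $\alpha_T$ has bounded $k$-marginal densities and $\alpha_T\otimes\lambda$ is tame. For $T=S\cup\{j\}$, let $Y_{S,j}(\bu)$ be the countable set of atoms of $\kappa^{\alpha_T}_S(\bu,\cdot)$. After discarding further null cylinders, every remaining $\bx\in E$ satisfies
\begin{equation}\label{eq:isatom}
x_j\in Y_{S,j}(\bx_S)\quad\text{for some }S\text{ with }|S|=k\text{ and some }j\notin S.
\end{equation}

(ii) For a vector $\mathbf{a}=(a_T)$ with entries in $(1,2)$ put $\alpha^{\mathbf{a}}:=\sum_Ta_T\,\alpha_T\otimes\lambda$. Fix $S$ with $|S|=k$.

If $S\not\subset T$, then for every $j\notin S$ the set $S\cup\{j\}$ has at most $k$ elements in common with $T$. The $(S\cup\{j\})$-marginal of $\alpha_T\otimes\lambda$ is therefore absolutely continuous. By Lemma \ref{lem:squeeze}, $D_S(\alpha_T\otimes\lambda)(\bu,\bz)$ exists for almost every $\bu$ and all $\bz$.

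If $T=S\cup\{j\}$, then
$$
q_Q(\alpha_T\otimes\lambda,\bz)=p(\bz)\,H_j(Q,z_j),\qquad H_j(Q,y):=\frac{\alpha_T(Q\times[0,y])}{y\,\lambda(Q)}.
$$
By Theorem \ref{thm:atoms}, for almost every $\bu$ and all $y\in(0,1)$ the quantity $H_j(Q,y)$ converges as $Q$ shrinks to $\bu$ if, and only if $y\notin Y_{S,j}(\bu)$.

Fix $\bu$ outside these exceptional sets. Let $\bz$ be such that $L:=\{j\notin S:z_j\in Y_{S,j}(\bu)\}$ is non-empty. Then $D_S\alpha^{\mathbf{a}}(\bu,\bz)$ exists if, and only if $\sum_{j\in L}a_{S\cup\{j\}}H_j(Q,z_j)$ converges. The vectors $\mathbf{a}$ with this property lie in a proper linear subspace. For the given $\bu$ this subspace depends only on $L$ and $(z_j)_{j\in L}$, for which there are countably many possibilities. Hence, for almost every $\mathbf{a}$, the derivative exists for none of these $\bz$.

The set of pairs $(\bu,\mathbf{a})$ for which it exists for some such $\bz$ is measurable by (F2), and so it is null by Fubini's theorem. We can therefore choose $\mathbf{a}$ such that, for each $S$, the corresponding set of $\bu$ is null. Discard these null sets as well. By \eqref{eq:isatom}, the measure $\alpha:=\alpha^{\mathbf{a}}$ has the required properties.
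\end{proof}

\begin{theorem}\label{thm:constr}
For every $k$-thin set $E\subseteq(0,1)^d$ there is a copula $C\in\mathcal{C}^d$ which is $k$-differentiable at no point of $E$.
\end{theorem}
\begin{proof}
We start with the measure $\alpha_{k+1}:=\alpha$ of Lemma \ref{lem:graphs} and add finitely many signed measures with bounded densities, which we call \emph{terms}. By Lemma \ref{lem:squeeze}, a term $\theta$ has the derivative $D_S\theta(\bu,\bz)$ for almost every $\bu$ and all $\bz$.

(i) \emph{Construction.} We proceed in stages $m=k,k-1,\dots,1$. At stage $m$, for each $S$ with $|S|=m$, choose a null set in $(0,1)^S$ outside which $D_S\theta(\bu,\bz)$ exists for all $\bz$ and all terms $\theta$ added so far. If $m=k$, let it contain $N^0_S$. Lemma \ref{lem:zah} provides a larger null set $N_S$ and a Borel function $b_S$ with values in $\I$. The averages of $b_S$ over cubes shrinking to $\bu$ converge if $\bu\notin N_S$, and they have lower limit $0$ and upper limit $1$ if $\bu\in N_S$.

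At a stage $m\geq2$, let $\alpha_{m+1}$ be tame with constant $c_m$, and put
$$
\alpha_m:=\alpha_{m+1}+\sum_{|S|=m}\theta_S,\qquad\mathrm{d}\theta_S:=5c_m\,b_S(\bx_S)\dd\bx.
$$
Before stage $1$ we correct the marginals. Let $f_1,\dots,f_d$ be bounded densities of the univariate marginals of $\alpha_2$. Add to $\alpha_2$ the $d$ terms with densities $\frac{d-1}{d}\alpha_2(\I^d)-f_i(x_i)$. The resulting signed measure $\tilde\alpha$ has vanishing univariate marginals, and it is tame with some constant $c_1$. Now choose $N_{\{i\}}$ and $b_{\{i\}}$ as above, and put
$$
\tau:=\tilde\alpha+\sum_{i=1}^d\theta_{\{i\}},\qquad\mathrm{d}\theta_{\{i\}}:=5c_1\Big(b_{\{i\}}(x_i)-\int_\I b_{\{i\}}\dd\lambda\Big)\Big(1-2^{d-1}\prod_{j\neq i}x_j\Big)\dd\bx.
$$
The last factor has integral $p(\bz)(1-p(\bz))$ over $[\bo,\bz]$. Both factors in parentheses thus have mean zero, so all univariate marginals of $\tau$ vanish. Moreover, $\tau$ is the sum of the positive measure $\alpha$ and a signed measure with bounded density. For small $\varepsilon>0$, therefore, $\lambda+\varepsilon\tau$ is the measure of a copula $C$. It remains to show that $\tau$ is not $k$-differentiable at any $\bx\in E$.

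(ii) \emph{Derivatives of the terms.} Every term $\theta$ has a density of the form $\phi(\bx_R)$ times a polynomial in $\bx_{R^c}$, where $1\leq|R|\leq k$ and $\phi$ is an affine function of $b_R$ or of some $f_i$. We claim that, for $1\leq|S|\leq k$ and $\bx\in(0,1)^d$,
\begin{equation}\label{eq:terms}
D_S\theta(\bx)\text{ exists if }R\cap S=\emptyset\text{ or }\bx_{R\cap S}\notin N_{R\cap S}.
\end{equation}
Expand the polynomial into monomials. Then $q_Q(\theta,\bz)$ becomes the product of a convergent factor and
$$
\frac{1}{\lambda(Q')}\int_{Q'\times[\bo,\bx_{R\setminus S}]}\phi\dd\lambda,
$$
where $Q'$ is the projection of $Q$ to $\I^{R\cap S}$. If $R\cap S=\emptyset$, this expression does not depend on $Q$. If $R\subseteq S$ and $\theta=\theta_R$, it converges by the choice of $b_R$. In all other cases the polynomial is constant and $\theta$ was added before $N_{R\cap S}$ was chosen. Then $D_{R\cap S}\theta(\bx)$ exists, which again gives convergence. This proves \eqref{eq:terms}.

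(iii) \emph{Non-differentiability.} Let $\bx\in E$. Suppose first that $\bx_S\notin N_S$ for all $S$ with $1\leq|S|\leq k$. By \eqref{eq:terms} all terms are $k$-differentiable at $\bx$. The measure $\alpha$ is not, so neither is $\tau$.

Otherwise choose $S$ of minimal size $m$ with $\bx_S\in N_S$, and write $\bx=(\bu,\bz)$. We compare oscillations, that is, values of $\overline{D}_S-\underline{D}_S$ at $\bx$.

If $m\geq2$, then $\tau-\alpha_{m+1}-\theta_S$ consists of terms with $|R|\leq m$ and $R\neq S$. For these $|R\cap S|<m$, so they have oscillation zero by \eqref{eq:terms} and the minimality of $m$. The oscillation of $\alpha_{m+1}$ is at most $2c_mp(\bz)$ by \eqref{eq:tame}, while that of $\theta_S$ equals $5c_mp(\bz)$.

If $S=\{i\}$, the terms $\theta_{\{j\}}$ with $j\neq i$ have oscillation zero by \eqref{eq:terms}. Since the $i$-th marginal of $\tilde\alpha$ vanishes, the two inequalities in \eqref{eq:tame} give
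$$
|q_Q(\tilde\alpha,\bz)|\leq c_1\min\{p(\bz),1-p(\bz)\}\leq2c_1p(\bz)(1-p(\bz)).
$$
So $\tilde\alpha$ has oscillation at most $4c_1p(\bz)(1-p(\bz))$, while that of $\theta_{\{i\}}$ equals $5c_1p(\bz)(1-p(\bz))$.

In both cases $D_S\tau(\bx)$ does not exist.
\end{proof}

\section{Mass distributions of smooth copulas}\label{sec:smooth}
In this section we show that every Borel set which is not $k$-thin receives mass from a $k$-smooth copula. We first pass from $k$-diffuse to $k$-smooth measures. Mollification alone cannot do this, since it destroys singular mass. We shall replace a measure by its mollification only on a set of small mass, and then iterate.

Let $\mathcal{D}$ be the family of $k$-diffuse measures with compact support in $(0,1)^d$ and bounded $k$-marginal densities. We regard them as measures on $\R^d$. For a difference $\tau$ of two such measures and $|S|=k$ put
$$
G^\tau_S(\bu,\bz):=\kappa^\tau_S(\bu,(-\infty,\bz]),\qquad g^\tau_S(\bu):=\sup_{\bz}|G^\tau_S(\bu,\bz)|,\qquad\|\tau\|:=\max_{|S|=k}\ \operatorname*{ess\,sup}_{\bu}g^\tau_S(\bu).
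$$
Equivalently, $\|\tau\|$ is the least constant with $|\tau(A\times(-\infty,\bz])|\leq\|\tau\|\,\lambda(A)$ for all such $S$, all Borel sets $A\subseteq\R^S$ and all $\bz$. Let $\eta_r$ be a smooth probability density supported in $[-r,r]^d$. We always take $r$ so small that supports stay inside $(0,1)^d$. Three facts will be used.
\begin{itemize}
\item[(a)] $\|\tau*\eta_r\|\leq\|\tau\|$, because the norm is translation invariant.
\item[(b)] If $s\in\mathcal{D}$ has a continuous density, then $\|s*\eta_r-s\|\to0$ as $r\to0$, by uniform continuity.
\item[(c)] If $\rho\in\mathcal{D}$, then $\int g_S^{\rho-\rho*\eta_r}\dd\lambda\to0$ as $r\to0$.
\end{itemize}
To see (c), let $X$ be the separable Banach space of continuous functions on $[-\infty,\infty]^{S^c}$. By Lemma \ref{lem:basic}(ii) we have $G^\rho_S(\bu,\cdot)\in X$ for almost every $\bu$, so $G^\rho_S\in L^1(\R^S;X)$. Translations in $(\bu,\bz)$ act continuously on this space, and $G_S^{\rho*\eta_r}$ is the $\eta_r$-average of the translates of $G_S^\rho$.

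The next lemma turns the integral estimate (c) into a uniform one. Cutting out the bad set for one group of coordinates creates new bad sets for the others, and this process need not stop. We average over finitely many successive cuts, in the manner of De Giorgi's slicing argument from the calculus of variations.

\begin{Lemma}\label{lem:cut}
Let $\rho\in\mathcal{D}$ and $\delta>0$. For every sufficiently small $r$ there is $\rho'\in\mathcal{D}$ with $\|\rho'-\rho*\eta_r\|\leq3\delta$ and $|\rho'-\rho|(\R^d)\leq\delta$.
\end{Lemma}
\begin{proof}
Put $s=\rho*\eta_r$ and $\theta=\rho+s$. The $k$-marginal densities of $\theta$ have a bound $M$ which does not depend on $r$. Fix an integer $m\geq M/\delta$. For $|S|=k$ put $B_S^0:=\{g_S^{\rho-s}>\delta\}$, and define recursively
$$
Z^n:=\bigcup_{|S|=k}\{\bx:\bx_S\in B^n_S\},\qquad B_S^{n+1}:=B_S^n\cup\big\{\bu:\kappa^\theta_S(\bu,\{\bz:(\bu,\bz)\in Z^n\})>\delta\big\}.
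$$
Let $\beta_n:=\sum_S\lambda(B_S^n)$. Then $\theta(Z^n)\leq M\beta_n$, and Markov's inequality gives $\beta_{n+1}\leq\big(1+\binom{d}{k}M/\delta\big)\beta_n$. By (c), $\beta_0\to0$ as $r\to0$. Hence $\theta(Z^m)\leq\delta$ for all small $r$. Define
$$
w:=\frac1m\sum_{n=0}^{m-1}\mathbf{1}_{\R^d\setminus Z^n},\qquad\rho':=w\rho+(1-w)s.
$$
Since $0\leq\rho'\leq\theta$, we have $\rho'\in\mathcal{D}$. Also $|\rho'-\rho|(\R^d)\leq\theta(Z^m)\leq\delta$.

The difference $\rho'-s$ is the average of the signed measures $\tau_n:=\mathbf{1}_{\R^d\setminus Z^n}(\rho-s)$, $0\leq n<m$. Fix $S$. For almost every $\bu$ we have
$$
g_S^{\tau_n}(\bu)\leq\begin{cases}0,&\bu\in B_S^n,\\ M,&\bu\in B_S^{n+1}\setminus B_S^n,\\ 2\delta,&\bu\notin B_S^{n+1}.\end{cases}
$$
Indeed, in the last case $g_S^{\rho-s}(\bu)\leq\delta$, and removing $Z^n$ changes the kernel at $\bu$ by at most $\delta$ in total variation. For given $\bu$ the middle case occurs for at most one $n$. Hence $\|\rho'-s\|\leq2\delta+M/m\leq3\delta$.
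\end{proof}

\begin{theorem}\label{thm:lusin}
The following assertions hold.
\begin{itemize}
\item[(i)] A copula $C$ is $k$-diffuse if, and only if there are $k$-smooth copulas $D_n$ with $\mu_{D_n}\to\mu_C$ in total variation.
\item[(ii)] A measure $\nu$ on $\I^d$ is $k$-diffuse if, and only if $\nu\ll\mu_D$ for some $k$-smooth copula $D$.
\end{itemize}
\end{theorem}
\begin{proof}
Both conditions are sufficient by Lemma \ref{lem:basic}(iii). For necessity, let $\delta>0$ and let $\rho\in\mathcal{D}$ have univariate marginal densities at most $1$. We first construct a $k$-smooth copula $D$ with
\begin{equation}\label{eq:approx}
(\rho-\mu_D)^+(\I^d)\leq4\delta.
\end{equation}
Put $\rho_0=\rho$ and $\delta_n=2^{-n}\delta$. By Lemma \ref{lem:cut} we can choose, for $n=1,2,\dots$, a radius $r_n$ and a measure $\rho_n\in\mathcal{D}$ such that, with $s_n:=\rho_{n-1}*\eta_{r_n}$,
$$
\|\rho_n-s_n\|\leq\delta_n,\qquad|\rho_n-\rho_{n-1}|(\R^d)\leq\delta_n.
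$$
By (b) we can take $r_{n+1}$ so small that also $\|s_n*\eta_{r_{n+1}}-s_n\|\leq\delta_n$. Then (a) gives
$$
\|s_{n+1}-s_n\|\leq\|(\rho_n-s_n)*\eta_{r_{n+1}}\|+\delta_n\leq2\delta_n.
$$
Thus the continuous functions $G_S^{s_n}$ converge uniformly to a continuous function $G_S$, with $|G_S-G_S^{s_1}|\leq2\delta$. The measures $\rho_n$ converge in total variation to a measure $\sigma$ with $|\sigma-\rho|(\I^d)\leq\delta$. The distribution functions of $\rho_n$ and $s_n$ differ by at most $\delta_n$. Hence $\sigma$ satisfies \eqref{eq:smooth}, that is, $\sigma$ is $k$-smooth.

The univariate marginal densities of $s_1$ are at most $1$. Those of $\sigma$ are obtained by integrating $G_S(\cdot,\mathbf{1})$, so they are continuous and at most $1+2\delta$. Therefore $\sigma':=\sigma/(1+3\delta)$ has continuous marginal densities $f_i<1$ and mass $t<1$. The measure
$$
\mu_D:=\sigma'+(1-t)^{1-d}\prod_{i=1}^d(1-f_i(x_i))\dd\bx
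$$
has uniform univariate marginals and is $k$-smooth. Since $(\sigma-\sigma')(\I^d)\leq3\delta$, it satisfies \eqref{eq:approx}.

Now let $\nu$ be $k$-diffuse, with $k$-marginal densities $f_S$. For $l\geq2$ let $\nu_l$ be its restriction to the set of $\bx\in[\frac1l,1-\frac1l]^d$ with $f_S(\bx_S)\leq l$ for all $S$. Then $\nu_l\in\mathcal{D}$ and $\nu_l\uparrow\nu$. If $\nu=\mu_C$, apply \eqref{eq:approx} to $\rho=\nu_l$ with $l$ large and $\delta$ small. Since $|\mu_C-\mu_D|(\I^d)=2(\mu_C-\mu_D)^+(\I^d)$, this proves (i).

For (ii), apply \eqref{eq:approx} to $\rho=\nu_l/l$ and $\delta=1/n$, obtaining copulas $D_{l,n}$. Let $D$ be a convex combination of all of them, with positive weights decreasing so fast that the corresponding series of functions $G_S$ converge uniformly. Then $D$ is $k$-smooth. If $\mu_D(A)=0$, then $\nu_l(A)\leq4l/n$ for all $l$ and $n$, so $\nu(A)=0$.
\end{proof}

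It remains to find a $k$-diffuse measure on a given set. Kellerer's theorem (F5) provides measures which vanish on null cylinders. To make them vanish on graphs too, we mix a Cantor set of them. The passage from an uncountable family to a Cantor set is a known argument for $G_\delta$ relations (compare \cite{Kub}).

\begin{theorem}\label{thm:dich}
Let $E\subseteq\I^d$ be a Borel set which is not $k$-thin. Then some non-zero $k$-diffuse measure is concentrated on $E$.
\end{theorem}
\begin{proof}
For a Borel set $B\subseteq\I^d$ let $\mathcal{M}(B)$ be the set of non-zero measures concentrated on $B$ whose $k$-marginals are at most $\lambda$. If $B$ is not $k$-thin, then $\mathcal{M}(B)\neq\emptyset$. Indeed, the map $\bx\mapsto(\bx_S)_{|S|=k}$ embeds $\I^d$ homeomorphically into $\prod_{|S|=k}\I^S$. By (F5), some probability measure on this product with Lebesgue marginals charges the image of $B$. Restricting it to that image and pulling it back gives an element of $\mathcal{M}(B)$.

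Write $\mathcal{M}=\mathcal{M}(E)$. For $\mu,\nu\in\mathcal{M}$ define
\begin{equation}\label{eq:form}
\langle\mu,\nu\rangle:=\sum_{S,j}\int\sum_{y\in\I}\kappa^\mu_{S,j}(\bu,\{y\})\,\kappa^\nu_{S,j}(\bu,\{y\})\dd\bu=\sum_{S,j}\int\kappa^\nu_{S,j}(\bx_S,\{x_j\})\dd\mu(\bx),
\end{equation}
where the sums run over $|S|=k$ and $j\notin S$. This expression is symmetric. By Lemma \ref{lem:basic}(ii) it suffices to find $\mu\in\mathcal{M}$ with $\langle\mu,\mu\rangle=0$. By Zorn's lemma there is a maximal family $\mathcal{F}\subseteq\mathcal{M}$ such that $\langle\mu,\nu\rangle=0$ for all distinct $\mu,\nu\in\mathcal{F}$.

(i) Suppose that $\mathcal{F}$ is countable. The union $A$ of the sets $\At_S(\nu)$, for $\nu\in\mathcal{F}$ and $|S|=k$, is a $k$-thin Borel set. So $E\setminus A$ is not $k$-thin, and there is $\mu\in\mathcal{M}(E\setminus A)$. By \eqref{eq:form}, $\langle\mu,\nu\rangle=0$ for every $\nu\in\mathcal{F}$. Maximality forces $\mu\in\mathcal{F}$, and hence $\langle\mu,\mu\rangle=0$.

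(ii) Suppose that $\mathcal{F}$ is uncountable. Let $\mathcal{J}_n$ be the partition of $\I$ into $2^n$ dyadic intervals. The sets $\bigcup_{J\in\mathcal{J}_n}J\times J$ decrease to the diagonal, so
\begin{equation}\label{eq:inf}
\langle\mu,\nu\rangle=\inf_n\sum_{S,j}\sum_{J\in\mathcal{J}_n}\int\kappa^\mu_{S,j}(\bu,J)\,\kappa^\nu_{S,j}(\bu,J)\dd\bu.
\end{equation}
The set $\mathcal{M}$ is Borel in the compact metrizable space of measures of mass at most $1$ on $\I^d$. Each map $\mu\mapsto\kappa^\mu_{S,j}(\cdot,J)$ from $\mathcal{M}$ into the separable space $L^2(\I^S)$ is Borel, because its inner product with a bounded Borel function $\phi$ is $\int\phi(\bx_S)\mathbf{1}_J(x_j)\dd\mu$. Using (F3), give $\mathcal{M}$ a Polish topology in which these countably many maps are continuous. By \eqref{eq:inf} the function $\langle\cdot,\cdot\rangle$ is then upper semicontinuous. Its zero set $\mathcal{R}$ is therefore a $G_\delta$ set.

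Removing countably many points from $\mathcal{F}$ leaves a non-empty set $\mathcal{F}'$ without isolated points. Let $X$ be its closure. The pairs of distinct points of $\mathcal{F}'$ are dense in $X^2$ and belong to $\mathcal{R}$. So $\mathcal{R}\cap X^2$ is co-meager in $X^2$. By (F4) there is a Cantor set $Y\subseteq\mathcal{M}$ with $\langle\mu,\nu\rangle=0$ for all distinct $\mu,\nu\in Y$. Let $\pi$ be a probability measure on $Y$ without atoms, and put $\bar\mu:=\int_Y\mu\dd\pi(\mu)\in\mathcal{M}$. By \eqref{eq:form}, for every $\nu\in Y$ we have $\langle\bar\mu,\nu\rangle=\int\langle\mu,\nu\rangle\dd\pi(\mu)=0$. Using symmetry and \eqref{eq:form} once more, $\langle\bar\mu,\bar\mu\rangle=\int\langle\nu,\bar\mu\rangle\dd\pi(\nu)=0$.
\end{proof}

\section{Characterization results and consequences for Archimedean copulas}\label{sec:main}
We can now prove the two main results.

\begin{theorem}[Sets of non-differentiability]\label{thm:main}
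Let $d\geq2$, $1\leq k\leq d-1$, and let $E\subseteq(0,1)^d$ be a Borel set. The following assertions are equivalent.
\begin{itemize}
\item[(i)] Some copula $C\in\mathcal{C}^d$ is $k$-differentiable at no point of $E$.
\item[(ii)] Some finite measure on $\I^d$ is $k$-differentiable at no point of $E$.
\item[(iii)] $E$ is $k$-thin.
\item[(iv)] $\mu_D(E)=0$ for every $k$-smooth copula $D\in\mathcal{C}^d$.
\end{itemize}
For $k=1$ they are also equivalent to the existence of a copula which is totally differentiable at no point of $E$.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). By Corollary \ref{cor:thin}, (ii) implies (iii), and by Theorem \ref{thm:constr}, (iii) implies (i). By Lemma \ref{lem:basic}(iii), (iii) implies (iv). If (iii) fails, Theorem \ref{thm:dich} gives a $k$-diffuse measure $\nu$ with $\nu(E)>0$. By Theorem \ref{thm:lusin} we have $\nu\ll\mu_D$ for a $k$-smooth copula $D$, so (iv) fails. For the last sentence, note that total differentiability implies $1$-differentiability, and use the second part of Corollary \ref{cor:thin}.
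\end{proof}

\begin{theorem}[Converse of Rademacher's theorem]\label{thm:measures}
Let $d\geq2$, $1\leq k\leq d-1$, and let $\nu$ be a finite measure on $(0,1)^d$. The following assertions are equivalent.
\begin{itemize}
\item[(i)] Every copula $C\in\mathcal{C}^d$ is $k$-differentiable $\nu$-almost everywhere.
\item[(ii)] $\nu$ is $k$-diffuse.
\item[(iii)] $\nu\ll\mu_D$ for some $k$-smooth copula $D\in\mathcal{C}^d$.
\end{itemize}
For $k=1$ one may replace $1$-differentiability in (i) by total differentiability.
\end{theorem}
\begin{proof}
Corollary \ref{cor:thin} and Theorem \ref{thm:constr} show that (i), in either form, is equivalent to (ii). The equivalence of (ii) and (iii) is Theorem \ref{thm:lusin}(ii).
\end{proof}

In particular, suppose that every copula is $k$-differentiable somewhere in a Borel set $E$. Then a compact subset of $E$ carries a non-zero $k$-diffuse measure, so any countably many copulas have a common point of $k$-differentiability in that subset.

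In dimension two, the behavior of a copula on its own mass decides the behavior of all others there.

\begin{Cor}
For $C\in\mathcal{C}^2$ the following assertions are equivalent.
\begin{itemize}
\item[(i)] $C$ is totally differentiable $\mu_C$-almost everywhere.
\item[(ii)] Every bivariate copula is totally differentiable $\mu_C$-almost everywhere.
\item[(iii)] The discrete components of $C$ and of its transpose vanish.
\item[(iv)] $C$ is a limit, in total variation, of continuously differentiable copulas.
\end{itemize}
\end{Cor}
\begin{proof}
By Lemma \ref{lem:basic}(ii), assertion (iii) says that $C$ is $1$-diffuse. So (ii), (iii) and (iv) are equivalent by Theorems \ref{thm:measures} and \ref{thm:lusin}. Clearly (ii) implies (i). Corollary \ref{cor:conj}, applied to $C$ and to its transpose, shows that (i) implies (iii).
\end{proof}

We finally return to Archimedean copulas $A(\bx)=\psi(\varphi(x_1)+\dots+\varphi(x_d))$, where $\varphi$ is the pseudo-inverse of the generator $\psi$. The Williamson measure of $A$ is the probability measure $\gamma$ on $(0,\infty)$ with $\psi(z)=\int(1-tz)_+^{d-1}\dd\gamma(t)$; see \cite{DTarch,MN}.

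\begin{Cor}
Let $A\in\mathcal{C}^d$ be Archimedean with Williamson measure $\gamma$. Every copula in $\mathcal{C}^d$ is $(d-1)$-differentiable $\mu_A$-almost everywhere if, and only if $\gamma$ has no atoms. This holds for a co-meager set of Archimedean copulas with respect to the uniform metric, and for some $A$ with $\mu_A\perp\lambda$.
\end{Cor}
\begin{proof}
The copula $A$ is exchangeable, and its $(d-1)$-marginals are absolutely continuous \cite[Proposition 4.1]{MN}. By Lemma \ref{lem:basic}(ii) it is $(d-1)$-diffuse if, and only if $\mu_A^{dis}=0$. By \cite[Corollary 3.8]{DTarch} this means that $\gamma$ has no atoms. Now apply Theorem \ref{thm:measures}. The condition $\mu_A^{dis}=0$ holds on a co-meager set by \cite[Theorem 6.11]{DTarch}. If $\gamma$ is singular and has no atoms, then $\mu_A$ is singular by \cite[Corollary 3.13]{DTarch}.
\end{proof}

The pathological sets in \cite{DTarch} are built from countably many level surfaces. Our last example shows that no copula, Archimedean or not, can be non-differentiable on an uncountable Borel family of such surfaces.

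\begin{Ex}
Let $A\in\mathcal{C}^d$ be Archimedean, let $B\subseteq(0,1)$ be a Borel set, and put $E_B:=\{\bx\in(0,1)^d:A(\bx)\in B\}$. Then some copula is $(d-1)$-differentiable at no point of $E_B$ if, and only if $B$ is countable.

Indeed, each level surface $\{A=t\}$ with $t\in(0,1)$ is contained in a graph, so $E_B$ is $(d-1)$-thin for countable $B$. If $B$ is uncountable, it carries a probability measure $\beta$ without atoms. Let $W$ have law $\beta$, let $(V_1,\dots,V_d)$ be independent of $W$ and uniform on the unit simplex, and put $X_i:=\psi(\varphi(W)V_i)$. Then $A(\mathbf{X})=W$, so $\mathbf{X}\in E_B$ almost surely. On $(0,\varphi(0))$ the generator is convex and strictly decreasing, hence locally bi-Lipschitz. The law of $(X_1,\dots,X_{d-1},W)$ is therefore absolutely continuous with respect to $\lambda\otimes\beta$. On a graph over $\{1,\dots,d-1\}$ the value $W$ is a function of $X_1,\dots,X_{d-1}$. So graphs and null cylinders over these coordinates have probability zero. By exchangeability the law of $\mathbf{X}$ is $(d-1)$-diffuse, and $E_B$ is not $(d-1)$-thin.

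If $B$ is a Cantor set of Hausdorff dimension zero, then $E_B$ is a set of Hausdorff dimension $d-1$ in which every copula has a point of $(d-1)$-differentiability.
\end{Ex}

\begin{thebibliography}{99}

\bibitem{AM} Alberti, G., Marchese, A.: On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. Geom. Funct. Anal. 26, 1--66 (2016)

\bibitem{BGMS} Beiglb\"ock, M., Goldstern, M., Maresch, G., Schachermayer, W.: Optimal and better transport plans. J. Funct. Anal. 256, 1907--1927 (2009)

\bibitem{DPR} De Philippis, G., Rindler, F.: On the structure of $\mathcal{A}$-free measures and applications. Ann. of Math. 184, 1017--1039 (2016)

\bibitem{DTarch} Dietrich, N., Trutschnig, W.: On differentiability and mass distributions of topologically typical multivariate Archimedean copulas. arXiv:2411.07113 (2024)

\bibitem{DTbiv} Dietrich, N., Trutschnig, W.: On differentiability and mass distributions of typical bivariate copulas. Fuzzy Sets Syst. 498, 109150 (2025). Numbering as in arXiv:2408.06268

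\bibitem{DS} Durante, F., Sempi, C.: Principles of Copula Theory. Chapman and Hall/CRC (2015)

\bibitem{DM} Dymond, M., Maleva, O.: A dichotomy of sets via typical differentiability. Forum Math. Sigma 8, e41 (2020)

\bibitem{FP} Fowler, T., Preiss, D.: A simple proof of Zahorski's description of non-differentiability sets of Lipschitz functions. Real Anal. Exchange 34, 127--138 (2009)

\bibitem{GNN} Goffman, C., Neugebauer, C.J., Nishiura, T.: Density topology and approximate continuity. Duke Math. J. 28, 497--505 (1961)

\bibitem{Kec} Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)

\bibitem{Kel} Kellerer, H.G.: Duality theorems for marginal problems. Z. Wahrsch. Verw. Gebiete 67, 399--432 (1984)

\bibitem{Kim} Kim, C.: Uniform approximation of doubly stochastic operators. Pac. J. Math. 26, 515--527 (1968)

\bibitem{Kub} Kubi\'s, W.: Perfect cliques and $G_\delta$ colorings of Polish spaces. Proc. Amer. Math. Soc. 131, 619--623 (2003)

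\bibitem{MN} McNeil, A., Ne\v{s}lehov\'a, J.: Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. Ann. Stat. 37, 3059--3097 (2009)

\bibitem{Preiss} Preiss, D.: Differentiability of Lipschitz functions on Banach spaces. J. Funct. Anal. 91, 312--345 (1990)

\bibitem{Saks} Saks, S.: Theory of the Integral, second edition. Monografie Matematyczne, Warsaw (1937)

\bibitem{Zah} Zahorski, Z.: Sur l'ensemble des points de non-d\'erivabilit\'e d'une fonction continue. Bull. Soc. Math. France 74, 147--178 (1946)

\bibitem{Zaj} Zaj\'{\i}\v{c}ek, L.: On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslovak Math. J. 29, 340--348 (1979)

\end{thebibliography}

\appendix
\section{Oscillating averages on a null set}
For $m=1$ the following lemma is contained in the results of \cite{Zah,FP}. The interpolation in its proof is the Lusin--Menchoff argument for the density topology (see \cite{GNN}). We give the details because Theorem \ref{thm:constr} needs both alternatives: at each point the averages either converge or oscillate fully.

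\begin{Lemma}\label{lem:zah}
For every null set $N_0\subseteq(0,1)^m$ there are a Borel null set $N\supseteq N_0$ and a Borel function $b\colon\R^m\to\I$ with the following property. As the cube $Q\ni\bu$ shrinks to $\bu$, the averages $\lambda(Q)^{-1}\int_Qb\dd\lambda$ converge if $\bu\notin N$, and they have lower limit $0$ and upper limit $1$ if $\bu\in N$.
\end{Lemma}
\begin{proof}
Write $\ell(Q)$ for the side length of $Q$. Let $U$ be a bounded open set and $Z\subseteq U$ a null set. There are open sets $O$ of arbitrarily small measure with $Z\subseteq O\subseteq U$ and
\begin{equation}\label{eq:sparse}
\lambda(O\cap Q)\leq\ell(Q)\lambda(Q)\quad\text{for every cube }Q\text{ whose closure is not contained in }U.
\end{equation}
Indeed, by outer regularity we can arrange that $\int_O\operatorname{dist}(\bv,U^c)^{-m-1}\dd\bv\leq1$, with the distance taken in the maximum norm. On a cube as in \eqref{eq:sparse} this distance is at most $\ell(Q)$.

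For bounded open sets write $V\prec U$ if $V\subseteq U$ and $V$ has density zero at every point outside $U$. In this case there is an open set $W$ with $V\prec W\prec U$. To see this, let $Z$ be the set of points outside $V$ at which $V$ does not have density zero. It is a null subset of $U$, and we may take $W=V\cup O$ with $O$ as in \eqref{eq:sparse}.

Put $U_0=(0,1)^m$. Given $U_n$, let $U_{n+1}$ be a set $O$ as in \eqref{eq:sparse} for $U=U_n$ and $Z=N_0$, with $\lambda(U_{n+1})<2^{-n}$. Then $U_{n+1}\prec U_n$, and $N:=\bigcap_nU_n$ is a null set containing $N_0$. By repeated interpolation we obtain open sets $U_t$, indexed by the dyadic rationals $t\geq0$, with $U_t\prec U_s$ for $s<t$. Define $g(\bv):=\sup\{t:\bv\in U_t\}$ on $U_0$ and $g:=0$ elsewhere. This function is lower semicontinuous and finite outside $N$. If $g(\bu)<s<t$ with $s,t$ dyadic, then $\bu\notin U_s$, so the set $\{g>t\}\subseteq U_t$ has density zero at $\bu$. Hence $g$ is approximately continuous at every $\bu\notin N$.

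Let $\omega\colon\R\to\I$ be continuous and $4$-periodic, with $\omega=0$ on $[0,1]$ and $\omega=1$ on $[2,3]$. Put $b:=\omega\circ g$ outside $N$ and $b:=0$ on $N$. The function $b$ is bounded and approximately continuous at every $\bu\notin N$, so its averages converge there.

For $\bu\in N$ let $Q_n$ be the largest cube centered at $\bu$ and contained in $U_n$. Then $\ell(Q_n)\to0$, and $n\leq g\leq n+1$ on $Q_n\setminus U_{n+1}$. By \eqref{eq:sparse}, the proportion of $Q_n$ covered by $U_{n+1}$ is at most $\ell(Q_n)$. Hence the averages of $b$ tend to $0$ along the cubes $Q_{4n}$ and to $1$ along the cubes $Q_{4n+2}$.
\end{proof}

\end{document}
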